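\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Stack}{\textsc{Stack}}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{How Fast are Causal B Machines?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much time is lost when a machine may only append to its tapes. The model is the causal B machine, which Roberts proposed as the abstract counterpart of a decoder-only transformer. With one read head and a program containing $k$ move-left instructions, simulating $t$ steps of an on-line multitape Turing machine costs $\Theta(t^{1+1/(k+1)})$. Program size therefore limits the exponent, and no one-head program is optimal. With two heads the cost is $\Theta(t\log^2 t)$, and no further heads or tapes reduce it. Both lower bounds hold for a single stack of bits. The squared logarithm comes from counting integer partitions.
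\end{abstract}

\section{Introduction}

A decoder-only language model can reread its transcript and extend it, but cannot edit it. Roberts \cite{roberts} observed that this resembles the non-erasing B machine of Wang \cite{wang}, with writing further confined to the next free cell. He named the resulting device a \emph{causal B machine} and left its theory undeveloped. He also conjectured that its restrictions, together with those of an output format, help to explain why language models must be large, and he suggested an additional tape as a remedy.

These remarks raise a quantitative question. What does it cost to compute on a tape that can only be extended, and does a larger program or an additional tape lower that cost? We answer this for interactive computation, with bounds that match up to constant factors:

\begin{enumerate}
\item With one read head and $k$ move-left instructions, the optimal cost of simulating $t$ Turing machine steps is $\Theta(t^{1+1/(k+1)})$, whether we count steps or generated tokens.
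\item With a second head, on the same tape or on an additional one, $O(t\log^2 t)$ steps suffice.
\item With any fixed number of heads and tapes, $\Omega(t\log^2 t)$ steps are necessary.
\item The last bound survives the addition of $t^{1-\epsilon}$ bits of rewritable memory.
\end{enumerate}

A form of parameter inefficiency can thus be proved in this model. On one head, a larger program buys a polynomial speedup that no prompt can supply. One additional tape removes this effect, and further tapes gain only constant factors.

\section{Background}

\subsection{Disambiguating Append-Only Machines}

Wang's machine may mark any unmarked cell. His simulation of Turing machines has exponential slowdown, which Neary et al.\ reduced to a cubic running time \cite{neary}. Their construction marks up earlier parts of the tape, which a causal machine cannot do.

Zielenkiewicz et al.\ studied automata whose one head must itself go to the end of the tape to write, and found their acceptance problem to be decidable \cite{zsc}. In a causal B machine, the reading position is separate from the write pointer, so old text can be copied to the end. If the read head never moves left, the unread text is a queue, and the machine is already universal. The issue is therefore efficiency.

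\subsection{Related Theoretical Work on Append-Only Computation}

Schuurmans et al.\ \cite{schuurmans} and Li and Wang \cite{liwang1} used a queue to prove universality of autoregressive decoding. The closest bounds to ours concern several queues. H\"uhne \cite{huhne} simulated multitape machines with $q$ queues in time $O(t^{1+1/q})$. He also gave an on-line lower bound within polylogarithmic factors, which Petersen sharpened \cite{petersen}. Li and Wang \cite{liwang2} adapted H\"uhne's levels of geometrically increasing size to transformers. Their slowdown is polynomial, with an exponent that falls as heads and layers are added.

A queue is an append-only tape with a one-way head. This literature therefore gives time $O(t^{1+1/h})$ for causal B machines with $h$ tapes and $h$ heads. We obtain every exponent above $1$ with a single head, and $t\log^2t$ with two. The lower bounds for queues do not cover heads that can turn back.

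Immutable memory has also been studied with unit-cost access, for write-once random access machines \cite{inr} and for pure Lisp, where Pippenger proved a tight logarithmic on-line slowdown \cite{pippenger}. We know of no earlier tight bound for append-only tapes with two-way heads.

\subsection{Conventions Inherited from Decoder-Only Models}

The description in \cite{roberts} is informal, so we fix three conventions. Heads move one cell at a time, as in Wang's machine. The vocabulary is any finite set. Finally, user and machine write on a common transcript, as in a chat, and the machine may generate any amount of scratch text before it answers.

\section{Definitions \& Approach}

Logarithms are natural. Implied constants may depend on the machines under discussion.

\subsection{Causal B Machines}

A causal B machine has $r\ge1$ tapes over a finite alphabet and $h\ge r$ read heads. Each head belongs to one tape, and each tape has a head. Cell $0$ of each tape holds an end marker, and all heads start there. The written cells form an initial segment. The first unwritten cell is the \emph{write pointer}, and it reads as blank.

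The program is a finite list of instructions:
\begin{itemize}
\item \texttt{left}$(i)$ and \texttt{right}$(i)$ move head $i$ by one cell.
\item \texttt{print}$(\alpha,a)$ appends $a$ to tape $\alpha$ and moves no head.
\item \texttt{jump}$(i,a,p)$ goes to line $p$ if head $i$ scans $a$.
\end{itemize}
Executing an instruction is one \emph{step}. The machine fails if a head passes the end marker or the write pointer. Jumps allow a program to carry any finite control. When we count \texttt{left} instructions, we count lines of the program, each of which may be executed any number of times.

\subsection{Dialogues \& Simulation}

The alphabet contains disjoint sets of \emph{requests} and \emph{answers}. Tape $1$ initially holds a fixed \emph{system prompt}, empty in our constructions, and the user appends the first request. Whenever the machine prints an answer on tape $1$, the user appends the next request directly after it. A \emph{boundary} is a reachable configuration just before a request is appended.

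An on-line multitape Turing machine $T$ starts with blank tapes and exchanges requests and answers through its finite control. A causal B machine \emph{simulates $T$ in time $f(t)$} if, whenever $T$ answers a sequence of requests in $t$ steps, it gives the same answers within $f(t)$ steps.

The task \Stack{} has requests push$_0$, push$_1$ and pop. The answer is the bit pushed or popped, or ``empty'' for a pop on the empty stack. A Turing machine solves it with $O(1)$ steps per request, so lower bounds for \Stack{} are lower bounds for simulation. The two pushes have different answers. A correct machine must therefore scan each request before answering it.

\subsection{Frames}

We view each tape of $T$ as two stacks. The right stack holds the scanned cell and the cells to its right, and the left stack holds the rest. A \emph{frame} is a word that lists a top segment of each stack, top first, in separate fields. It may also have a bounded number of bookkeeping fields. The state of $T$ is kept in the finite control.

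A step of $T$ inspects and rewrites top cells and moves top cells between partner stacks. It can be carried out on any frame with no empty stack. It changes the length of each stack by at most one and preserves the total number of cells.

A \emph{pass} replaces the current word by the output of a left-to-right finite transducer, whose state is part of the finite control. A step of $T$ takes two passes, one to read the top cells and one to update them.

Suppose a top segment of each field is underlined. To \emph{descend} is to put this frame aside and continue with the child frame formed by the underlined segments. To \emph{ascend} is to take the parent back and replace each underlined segment by the current field of the child. The result is the same as if the intervening steps of $T$ had been carried out on the parent.

\subsection{Reading Patterns}

A \emph{reading pattern} consists of epochs $0,1,\dots,N$ and $r$ finite tapes. Each cell $z$ has a \emph{writer} $w(z)\in\{0,\dots,N\}$, and $w$ is nondecreasing along each tape. On each tape, epoch $\tau$ \emph{reads} a possibly empty suffix of the cells with $w(z)<\tau$. Let $c(z)$ be the number of epochs that read $z$. The \emph{volume} of the pattern is $\sum_z c(z)$.

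\subsection{Proof Approach}

Both upper bounds use nested frames. The one-head construction uses geometric levels as in \cite{huhne}, and the two-head construction uses the halving recursion of \cite{hs,pf}. In each case the difficulty is to find a parent frame again on a tape that cannot be marked.

Both lower bounds are compression arguments in the tradition of \cite{pss}. The first summarizes the old tape by a table like Shepherdson's \cite{shepherdson}. The second uses requests at separated scales to exhaust the heads, in the spirit of \cite{aanderaa}, and measures information transfer between epochs, as in \cite{pd}. Its main new ingredient is Theorem~\ref{thm:near}, which encodes epochs by integer partitions.

In each of the next two sections we give the main argument first and its supporting theorems afterwards.

\section{Turing Machine Simulation with One Head}

\begin{theorem}[One head]\label{thm:one}
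Fix $k\ge0$, and consider one-head causal B machines with at most $k$ \texttt{left} instructions.
\begin{enumerate}
\item[(a)] Every on-line multitape Turing machine is simulated by such a machine in time $O(t^{1+1/(k+1)})$.
\item[(b)] Every such machine for \Stack{} prints $\Omega(t^{1+1/(k+1)})$ symbols on some sequence of at most $t$ requests.
\end{enumerate}
\end{theorem}

\subsection{Proof}

\subsubsection{Upper bound}
Theorem~\ref{thm:slots} provides passes and $k$ \emph{slots}, each of which can hold one parent frame. It also shows that we need only count printed symbols.

The simulation runs in phases with bases $K=4,8,16,\dots$. A phase begins with one frame, said to have level $k+1$, outside which the tapes of $T$ are blank. We add $K^{k+1}$ blank cells to the bottom of each of its stacks. We number the cells of each tape of $T$ by their offset from its head at the start of the phase. For $0\le j\le k$, cells whose number is divisible by $K^j$ are labeled as \emph{$j$-cells}.

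This preparation takes $O(\log K)$ passes. The frame keeps a field $1^\beta$ with $K=2^\beta$, and a loop of $\beta$ passes is timed by ticking one symbol of that field per pass. The blanks come from one new blank per stack, doubled $(k+1)\beta$ times. For the labels, flag every cell. Then let each pass unflag every other flagged cell, starting with the first in a left stack and the second in a right stack. After $j\beta$ passes the flagged cells are the $j$-cells.

Call a frame of level $j$ \emph{ready} if each of its stacks contains at least two $(j-1)$-cells. One pass tests this. The machine repeats the following rules, where $j$ is the current level.
\begin{itemize}
\item If the frame is ready and $j=1$, simulate a step of $T$.
\item If it is ready and $j>1$, underline each stack through its second $(j-1)$-cell and descend to level $j-1$, using slot $j-1$.
\item If it is not ready and $j\le k$, ascend, using slot $j$.
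\item If it is not ready and $j=k+1$, begin the next phase.
\end{itemize}

A frame of level $j\le k$ starts with between $K^j$ and $2K^j$ cells per stack. The frame of level $k+1$ starts with at least $K^{k+1}$ cells per stack, and has $O(K^{k+1})$ cells in all by a geometric sum. Thus a frame of any level $j$ has length $O(K^j)$. It ceases to be ready only when some stack has fewer than $2K^{j-1}$ cells. This takes at least $K^j-2K^{j-1}\ge K^j/2$ steps of $T$.

A phase that has simulated $s$ steps has therefore created at most $2s/K^j+1$ frames of level $j\le k$. Each costs $O(K^{j+1})$ symbols for its descent, its ascent and the test of its parent. Each step of $T$ costs $O(K)$ symbols. The phase prints
\[
O(Ks+K^{k+1}\log K)
\]
symbols in total. If step $t$ lies in a phase with $K>4$, the preceding phase gives $t\ge (K/2)^{k+1}/2$. Hence $K=O(t^{1/(k+1)})$, and summing over phases proves (a).

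\subsubsection{Lower bound}
Let $\kappa\ge2$ be the constant of Theorem~\ref{thm:exc}. For an integer $\Lambda\ge2$ and $0\le j\le k+1$, put
\[
\ell_j=\Lambda^j,\qquad D_j=2\kappa\ell_j,\qquad n=D_{k+1}.
\]
Choose $X\in\{0,1\}^n$ whose prefix of length $D_j$ lies outside the set $G(\ell_j,D_j)$ of that theorem for every $j$. This is possible because the excluded fraction is at most $\sum_j2^{-\kappa\ell_j}<1$. Push $n$ bits so that the stack reads $X$ from the top.

Consider any boundary at which the stack reads $X$. Let $x_0,\dots,x_k$ be its excursion words, as defined below. For each $j$, answering $D_j$ pops requires an excursion with $|x_i|>\ell_j$. Taking $j=k+1$ shows that some $x_i$ is longer than $\ell_{k+1}$. Only $k$ other words remain. Consequently one of the $k+1$ intervals $(\ell_j,\ell_{j+1}]$, $0\le j\le k$, contains none of the lengths.

For this $j$, request $D_j$ pops and then push the same bits back. An excursion with $|x_i|>\ell_{j+1}$ begins before the last pop is answered. It ends before the first push is answered, since that request must be scanned. These $2D_j$ requests thus cause more than $\ell_{j+1}$ symbols to be printed, which is $\Lambda/(4\kappa)$ per request.

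The stack again reads $X$, so we can repeat until these batches contain at least $n$ requests. The whole dialogue has at most $4n$ requests and prints at least $\Lambda n/(4\kappa)$ symbols. Taking the largest $\Lambda$ with $4n\le t$ proves (b). \done

\subsection{Theorems}

\begin{theorem}[One slot per left instruction]\label{thm:slots}
A one-head machine with $k$ \texttt{left} instructions can perform passes, exchange an answer for a request, and descend and ascend using $k$ slots, provided descents and ascents alternate in each slot. Each operation prints $O(1+L)$ symbols, where $L$ is the total length of the words involved. The total number of steps is linear in the total number of symbols printed.
\end{theorem}

The machine reads the first request into its control. From then on it prints \emph{records}, each consisting of a header, a body and a terminator. Between operations, the head is on the header of the last record, whose body is the current word.

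For a pass, the head crosses this record while the machine prints the next one. It ends on the new header. To answer, the machine makes a copying pass and prints the answer just after the new header. The next pass removes the answer and the user's request, and keeps the request in the control.

To \emph{save} the current word $u$ in slot $j$, copy it under a header $\mathsf S_j$. To \emph{restore} slot $j$ when the current word is $v$, first copy $v$ under a header $\mathsf R_{j,q}$, where $q$ is the control state. Then enter a routine shared by all restorations of slot $j$:
\begin{enumerate}
\item Move left to the nearest $\mathsf S_j$.
\item Print an ordinary header and copy the body $u$.
\item Move right to the first header of the form $\mathsf R_{j,q}$, and read $q$ from it.
\item Copy its body, print a terminator, move to the new header, and resume in state $q$.
\end{enumerate}
Saves and restorations of a slot alternate, so item 3 finds the record containing $v$. The current word becomes $uv$. Item 1 is a loop with one \texttt{left} instruction, and no other part of the construction moves left.

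A descent is a save followed by a pass. An ascent is a restoration followed by a selection and reordering of a bounded number of segments. To reorder, note that saving and immediately restoring the now vacant slot duplicates the word. After boundedly many duplications, one pass selects the required segment from each copy.

Each record is read by one pass. For a fixed $j$, the stretches of tape crossed by restorations of slot $j$ are disjoint. This gives the time bound. \done

\medskip
For the next statement, fix a boundary of a one-head machine and call its written cells \emph{old}. An \emph{excursion} is a maximal subsequent period in which the head is on old cells. Type $0$ is the possibly empty excursion in progress at the boundary. An excursion has type $i\ge1$ if it is begun by the $i$th \texttt{left} instruction.

An excursion reads only old cells, and its type fixes its starting cell and line. All excursions of type $i$ therefore print the same \emph{excursion word} $x_i$ and return at the same line $p_i$. Set $|x_i|=\infty$ if the excursion would never return, and let $x_i$ be empty if there is no $i$th \texttt{left} instruction.

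\begin{theorem}[Short excursions carry few bits]\label{thm:exc}
For each one-head machine for \Stack{} there is an integer $\kappa\ge2$ with the following property. For all integers $\ell,D\ge1$ there is a set $G(\ell,D)$ of at most $2^{\kappa\ell}$ words such that, if the machine answers $D$ pops from a boundary using only excursions with $|x_i|\le\ell$, the word of answers lies in $G(\ell,D)$.
\end{theorem}

Form the table $(x_i,p_i)_{0\le i\le k}$, and replace every entry with $|x_i|>\ell$ by a placeholder. For a suitable $\kappa$ there are at most $2^{\kappa\ell}$ such tables. The table suffices to replay the run. Execute the program on the new cells, and replace each excursion by its entry, inserting a pop request after each answer. Each table yields at most one word of $D$ answers. \done

\section{Turing Machine Simulation with Several Heads}

\begin{theorem}[Several heads]\label{thm:many}
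Fix any arrangement of $h\ge2$ heads on $r\ge1$ tapes, and consider causal B machines with that arrangement.
\begin{enumerate}
\item[(a)] Every on-line multitape Turing machine is simulated by such a machine in time $O(t\log^2t)$.
\item[(b)] Every such machine for \Stack{} takes $\Omega(t\log^2t)$ steps on some sequence of at most $t$ requests.
\end{enumerate}
\end{theorem}

\subsection{Proof}

\subsubsection{Upper bound}
By Theorem~\ref{thm:counter}, passes may use a counter and descents may be nested to any depth. For a power of two $n$, we define a procedure $\Run(n)$ that simulates $n$ steps of $T$. It acts on a frame of length $O(n)$ with a field $1^n$ and at least $n$ cells in each stack.

If $n=1$, simulate one step. Otherwise do the following twice: underline the top $n/2$ symbols of each stack and of the field $1^n$, descend, call $\Run(n/2)$, and ascend. At least $n/2$ cells remain in each stack for the second call. To underline a field, one pass loads $n/2$ into the counter and another counts it down. A flag in each frame records whether it is outermost and which call is in progress, so a finite control can direct the recursion.

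Let $W(n)$ bound the symbols written on tape $1$, and let $H(n)$ bound the steps. Then
\begin{align*}
W(n)&\le2W(n/2)+O(n),\\
H(n)&\le2H(n/2)+O(W(n/2)+n).
\end{align*}
Hence $W(n)=O(n\log 2n)$ and $H(n)=O(n\log^2 2n)$. For $n=1,2,4,\dots$, add $n$ blanks to the bottom of each stack of the outermost frame and call $\Run(n)$. Step $t$ is simulated in a call with $n\le t$, which proves (a).

\subsubsection{Lower bound}
Fix a machine for \Stack. A request sequence is \emph{balanced} if it has equally many pushes and pops and no prefix has more pops than pushes. When issued at a boundary $C$, it \emph{draws} a head if, at some moment from $C$ to the last answer, that head is on a cell that was unwritten in $C$.

For a large integer $M$, put $n_0=2M$ and $n_j=65Mn_{j-1}$. We prove the following by induction for $0\le j\le h+1$.

\smallskip\noindent\emph{Claim.} There is a constant $\gamma_j>0$ such that, for all sufficiently large $M$ and every boundary $C$, some balanced sequence of length $n_j$ issued at $C$ either takes at least $\gamma_jn_j\log^2M$ steps or draws at least $j$ heads.
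\smallskip

No sequence draws $h+1$ heads, and $n_{h+1}=\Theta(M^{h+2})$. The claim therefore gives (b) on taking the largest $M$ with $n_{h+1}\le t$.

The case $j=0$ is trivial. Let $j\ge1$, fix $C$, and put $b=32n_{j-1}$. For $X\in\{0,1\}^{Mb}$ define a sequence $Z(X)$ as follows. First push $X$. Then play $M$ \emph{rounds}. Round $i$ consists of $b$ pops, followed by the sequence $Y_i$ that the claim for $j-1$ supplies at the boundary then reached. The $b$ pops return the $i$th block $X_i$ of $X$, counted from the top. The sequence $Z(X)$ is balanced and has length $2Mb+Mn_{j-1}=n_j$.

Suppose that every $Z(X)$ draws fewer than $j$ heads and takes fewer than $\gamma n_j\log^2M$ steps. We obtain a contradiction for a small constant $\gamma\le\gamma_{j-1}/130$, independent of $M$ and $C$.

\emph{The run gives a reading pattern.} Call round $i$ \emph{good} if $Y_i$ draws at least $j-1$ heads, relative to its own starting boundary. Every other round takes at least $\gamma_{j-1}n_{j-1}\log^2M$ steps, so there are $N\ge M/2$ good rounds. A head drawn by $Y_i$ is also drawn by $Z(X)$. Since $Z(X)$ draws at most $j-1$ heads, each good $Y_i$ draws exactly the heads that $Z(X)$ draws.

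Let epoch $0$ consist of the initial pushes. Group the rounds into consecutive epochs $1,\dots,N$, each containing one good round. Consider the cells written during $Z(X)$, by machine or user, and let $w(z)$ be the epoch in which $z$ is written. Say that epoch $\tau>w(z)$ reads $z$ if a head is on $z$ at some moment of that epoch.

Such a head is drawn by $Z(X)$, and hence by the good $Y_i$ of epoch $\tau$. During the epoch it therefore also visits a cell that was unwritten when the epoch began. It must visit every cell in between. Thus each epoch reads a suffix on each tape, and we have a reading pattern. In each epoch a head reads no more cells than it makes moves, so the volume is less than $\gamma n_j\log^2M$.

\emph{The pattern compresses $X$.} Apply Theorem~\ref{thm:cut}. It gives a set $F$ of at least $M/4$ nonzero epochs such that only $O(\gamma n_j)$ cells are written outside $F$ and read inside $F$. The implied constant depends only on $r$. As $n_j\le3Mb$, we can fix $\gamma$ so that the contents of these cells take at most $Mb/16$ bits. Describe $X$ by the following data.
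\begin{enumerate}
\item The grouping into epochs, the set $F$, and the program line, head positions and write pointers at the start of each epoch. Positions are given as offsets from those in $C$, and so are polynomially bounded in $M$. This takes $O(M\log M)\le Mb/16$ bits.
\item The sequences $Y_i$, in $2Mn_{j-1}=Mb/16$ bits.
\item The blocks $X_i$ of the rounds outside $F$, in at most $3Mb/4$ bits.
\item The contents of the cells written outside $F$ and read inside $F$, in the order in which epochs of $F$ first visit them. This takes at most $Mb/16$ bits.
\end{enumerate}

Knowing $C$, a decoder can replay the epochs of $F$ in order. It knows all their requests. A visited cell is either written in $C$, or currently blank, or was written during the replay, or is supplied by item 4. The decoder can tell these cases apart from the position of the cell. The answers to the pops reveal the missing blocks of $X$.

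All $2^{Mb}$ strings $X$ thus have distinct descriptions of at most $15Mb/16$ bits. This is impossible, and the claim follows with $\gamma_j=\gamma$. \done

\subsection{Theorems}

\begin{theorem}[The second head as a counter]\label{thm:counter}
With two heads, passes may use a counter bounded by the length of tape $1$. If the counter is zero before each ascent, descents may be nested to any depth. Each operation writes $O(1+L)$ symbols on tape $1$, with $L$ as in Theorem~\ref{thm:slots}. An ascent takes time linear in the number of symbols written there from the start of the matching descent to the end of the ascent. Every other operation takes time $O(1+L)$.
\end{theorem}

The first head works on tape $1$ as in Theorem~\ref{thm:slots}. The position of the second head is the counter, and the end marker gives the test for zero. If this head is on another tape, print a filler symbol there before each increment.

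Use a single kind of save header $\mathsf S$, and treat the headers $\mathsf S$ and $\mathsf R_q$ as opening and closing brackets. To restore, the first head moves left while the counter tracks the nesting depth, and stops at the matching $\mathsf S$. After copying that body, it returns to the matching $\mathsf R_q$ in the same way. The rest of the construction is unchanged. \done

\medskip
In a reading pattern, define the \emph{distance} of an epoch by $d(0)=0$ and
\[
d(\tau)=\min_{z\text{ read by }\tau} g(z),\qquad g(z)=d(w(z))+c(z).
\]
An empty minimum is $\infty$.

\begin{theorem}[Few epochs are near]\label{thm:near}
In any reading pattern on $r$ tapes, and for any integer $D\ge1$, at most $e^{6r\sqrt D}$ nonzero epochs have distance at most $D$.
\end{theorem}

Call a cell \emph{cheap} if $c(z)\le D$. Fix $\tau\ge1$ with $d(\tau)\le D$. We locate $\tau$ by a search and then count the possible records of the search.

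The search keeps integers $\ell<\tau<u$, initially $\ell=0$ and $u=N+1$. For each tape $\alpha$ it keeps integers $m_\alpha$ and $E_\alpha$, initially zero. Write $E=\min_\alpha E_\alpha$.

In each iteration, take the first tape $\alpha$ with $E_\alpha=E$. Let $y$ be the last epoch in the open interval $(\ell,u)$ that reads a cheap cell of tape $\alpha$ with writer at most $\ell$. If there is none, let $y=\ell$. There are three outcomes.
\begin{itemize}
\item If $\tau=y$, stop.
\item If $\tau<y$, go \emph{left}: set $u=y$ and add $1$ to $m_\alpha$.
\item If $\tau>y$, go \emph{right}: set $\ell=y$ and add $m_\alpha+1$ to $E_\alpha$.
\end{itemize}
We maintain three invariants for every tape $\beta$.
\begin{enumerate}
\item[(i)] At least $m_\beta$ epochs $\sigma\ge u$ read a cheap cell of tape $\beta$ with writer at most $\ell$.
\item[(ii)] $E_\beta\le E+m_\beta+1$.
\item[(iii)] If a cheap cell $z$ of tape $\beta$ has $w(z)\le\ell$ and is read by an epoch in $(\ell,u)$, then $g(z)\ge E_\beta$.
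\end{enumerate}
All three hold initially. The update rules directly preserve (i) and (ii), since $E$ never decreases.

Before checking (iii), we note that it implies
\begin{equation}\label{eq:dist}
E\le D\quad\text{and}\quad d(\sigma)\ge E\ \text{ for all }\sigma\in(\ell,u).
\end{equation}
Indeed, a cell read by $\sigma\in(\ell,u)$ either is not cheap, or is covered by (iii), or has its writer in $(\ell,\sigma)$. Induction on $\sigma$ gives $d(\sigma)\ge\min(E,D+1)$. Taking $\sigma=\tau$ shows that $E\le D$, and \eqref{eq:dist} follows.

Going left only shrinks the set of cells in (iii). Suppose the search goes right. Let $z$ be a cheap cell of tape $\beta$ with $w(z)\le y$ that is read by an epoch in $(y,u)$. Below, $\ell$ and $E$ denote the values before the update.

If $w(z)\le\ell$, then $\beta\ne\alpha$ by the choice of $y$. So $E_\beta$ is unchanged and the old bound applies.

If $\ell<w(z)\le y$, then each epoch in (i) reads a cell to the left of $z$ and comes after $w(z)$. By the suffix property it also reads $z$. Together with the reader in $(y,u)$, this gives $c(z)\ge m_\beta+1$. By \eqref{eq:dist},
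\[
g(z)\ge E+m_\beta+1.
\]
The right side equals the new $E_\beta$ if $\beta=\alpha$, and is at least $E_\beta$ otherwise, by (ii). Thus (iii) is preserved.

If $m_\beta>0$, all the epochs in (i) read the last cheap cell of tape $\beta$ with writer at most $\ell$. Hence $m_\beta\le D$. By (ii) and \eqref{eq:dist}, $E_\beta\le2D+1\le3D$. Every iteration that does not stop increases one of these bounded integers, so the search stops.

For each tape $\beta$, record the final $m_\beta$ and the multiset of amounts added to $E_\beta$. This determines the sequence of outcomes on that tape. It contains $m_\beta$ lefts, and the number of rights preceded by exactly $i$ lefts is the multiplicity of $i+1$. The $r$ sequences determine $\tau$: rerun the search, taking each outcome from the sequence of the chosen tape, and stop when that sequence is exhausted.

Each multiset is a partition of an integer at most $3D$. We bound their number by the usual generating function estimate (compare \cite{hr}). For $x>0$,
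\[
\log\prod_{i\ge1}\frac1{1-e^{-xi}}=\sum_{s\ge1}\frac1{s(e^{xs}-1)}\le\frac{\pi^2}{6x}.
\]
There are therefore at most $\exp(3Dx+\pi^2/(6x))$ such partitions, which is less than $e^{5\sqrt D}$ at $x=1/\sqrt D$. There are $D+1\le e^{\sqrt D}$ values of $m_\beta$. Multiplying over the tapes proves the theorem. \done

\begin{theorem}[A narrow cut]\label{thm:cut}
Let a reading pattern on $r$ tapes have epochs $0,\dots,N$ and volume $V$, with $N$ sufficiently large in terms of $r$. There is a set $F\subseteq\{1,\dots,N\}$ with $|F|\ge N/2$ such that at most $288r^2V/\log^2N$ cells are written outside $F$ and read inside $F$.
\end{theorem}

Put $D=\lfloor(\log N/(12r))^2\rfloor$, so that $D\ge\log^2N/(288r^2)$. For integers $0\le\theta<D$, let
\[
U_\theta=\{z:\ d(w(z))\le\theta<g(z)\}.
\]
A cell $z$ lies in at most $c(z)$ of these sets. Hence $|U_\theta|\le V/D$ for some $\theta$.

Take $F=\{\tau:d(\tau)>\theta\}$. By Theorem~\ref{thm:near}, $|F|\ge N-\sqrt N\ge N/2$. If $z$ is written outside $F$ and read by $\tau\in F$, then $d(w(z))\le\theta<d(\tau)\le g(z)$. So $z\in U_\theta$. \done

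\section{Proof Explanation}

\subsection{The Exponent for One Head}

A single head must come to the end of the transcript for each request. When it turns back, it carries only its place in the program. However long the old text is, it then behaves like $k+1$ stored words, each of which can only be recited in full.

A shallow pop is cheap only if a short word holds the top of the stack, while a deep pop needs a long word. With $k+1$ lengths to cover all depths up to $t$, some ratio between consecutive scales must be of order $t^{1/(k+1)}$. The user asks for a depth that falls in this gap.

\subsection{The Two Logarithms}

A spare head can wait beside old data. The induction in Theorem~\ref{thm:many} removes this option by keeping every relevant head busy with smaller tasks. Old bits must then be fetched or copied forward, and each fetch crosses the text written since they were stored.

The distance $d(\tau)$ is the least cost of relaying a bit from the initial pushes to epoch $\tau$, when each copy is charged for every epoch that crosses it. In a nested schedule, a more deeply nested copy is crossed by more pending fetches. The charges along a route are then nondecreasing, so they form an integer partition. Only $e^{O(\sqrt D)}$ partitions have total at most $D$. Reaching $N$ different epochs therefore forces $D=\Omega(\log^2N)$. The search in Theorem~\ref{thm:near} extends this picture to several tapes and to schedules that are not nested.

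\subsection{Assumptions \& Limitations}

The lower bounds concern deterministic machines in dialogue. They bound the total cost, so amortization is allowed, and they assume nothing about how the stack is encoded. The upper bounds also apply to a single input supplied symbol by symbol, but we prove no lower bound for inputs known in advance.

Our heads move sequentially. Full attention can jump to a position selected by content, and idealized transformers with growing precision simulate a Turing machine with one token per step \cite{perez,ms}. Our lower bounds do not apply to them. Theorem~\ref{thm:many} measures what is lost when such addressing is replaced by finitely many moving cursors.

\section{Discussion}

\subsection{Relationship Between Program Size and Speed}

A one-head program with $k$ lines has at most $k$ \texttt{left} instructions. By Theorem~\ref{thm:one}, every one-head program for \Stack{} is beaten by a polynomial factor, in the worst case, by a larger one. The lower bound allows any finite vocabulary and any system prompt. A universal one-head program that is given the faster program as its prompt still cannot match its speed.

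This is a provable relative of the conjecture in \cite{roberts}, although the mechanism differs. It needs no restriction on the output format, and it makes no claim about trained networks.

\subsection{The Additional Tape}

The additional tape suggested in \cite{roberts} removes this dependence on size, even if only one kind of symbol is ever printed on it. For fixed sets of requests and answers, a universal on-line Turing machine simulates any multitape machine from its description in $O(t\log t)$ steps \cite{hs}. Apply Theorem~\ref{thm:many}(a) to it, copying the description from the system prompt into the first frame. The result is one two-head program that simulates every such machine in $O(t\log^3t)$ steps.

\subsection{Windows and Recurrent State}

Fix $\epsilon>0$, and allow the control $O(t^{1-\epsilon})$ bits of rewritable memory during the first $t$ requests, with free computation on it. This memory could hold a recurrent state or a sliding window of recent tokens. Theorem~\ref{thm:many}(b) still holds.

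To see this, take $n_0=2M^a$ for an integer $a$ with $a/(a+h+1)>1-\epsilon$. Restrict the claim for $j$ to boundaries reached within $n_{h+1}-n_j$ requests, which is all the induction uses. The memory then has $o(n_0)$ bits. Recording it at the start of each epoch adds $o(Mb)$ bits to the description of $X$, and the contradiction remains.

Conversely, the counter in our upper bound fits in $O(\log t)$ bits. Thus a logarithmic memory and a memory of $t^{1-\epsilon}$ bits, for $0<\epsilon<1$, give the same cost $\Theta(t\log^2t)$ for \Stack, with any fixed number of heads.

\section{Conclusion}

The on-line cost of Turing machine simulation by causal B machines is $\Theta(t^{1+1/(k+1)})$ with one head and $k$ \texttt{left} instructions, and $\Theta(t\log^2t)$ with two or more heads. A single stack witnesses both bounds. It remains open whether randomization helps, and whether the costs fall when the whole input is available in advance.

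\end{document}
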